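# The Exact Price of Invalid and Irrelevant Instruments in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A candidate instrument may be relevant or irrelevant, and valid or invalid. Fan and Wu (2020) organized high-dimensional instrumental variables (IV) estimation around these four classes. We ask how much first-stage strength each class costs when the number of candidates $L$ far exceeds the sample size $n$. For independent candidates, an additive first stage, normal errors and $\log n\ll\log L\ll\sqrt n$, we find the threshold for consistent estimation of the treatment effect, with its exact constant. Under the majority rule, the threshold grows exponentially in the number of relevant invalid instruments. Irrelevant invalid instruments raise it by a bounded factor, even if they outnumber the observations. A second formula covers identification by curvature, where all relevant instruments may be invalid. Our estimator attains both thresholds. Methods that select instruments from the first stage alone miss them by an explicit factor.

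## 1 Introduction

An instrument identifies the effect of an endogenous treatment when it moves the treatment (relevance) and is otherwise unrelated to the outcome (validity). In a long list of candidates, either property may fail. Fan and Wu (2020) therefore distinguish four sets: $\mathcal{IV}_1$ (relevant, valid), $\mathcal{IV}_2$ (relevant, invalid), $\mathcal{IV}_3$ (irrelevant, valid) and $\mathcal{IV}_4$ (irrelevant, invalid). The last two play no role in identification. They can still hide the useful instruments, and it is natural to ask what each set costs.

One strand of the literature selects among many valid instruments. Belloni et al. (2012) use the Lasso, with a number $s$ of relevant instruments that satisfies at least $s\log L=o(n)$. Fan and Zhong (2018) allow an additive nonparametric first stage. Without sparsity, Mikusheva and Sun (2022) show that the concentration parameter must dominate $\sqrt L$, which is out of reach when $L\gg n^2$.

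A second strand allows unknown invalid instruments. It rests on majority or plurality rules (Han, 2008; Kang et al., 2016; Guo et al., 2018; Windmeijer et al., 2019) or on curvature of the first stage (Guo, Zheng and Bühlmann, 2022). Recent work treats selection errors (Guo, 2023), many weak instruments (Lin et al., 2024) and multiple treatments (Mei, Fan and Guo, 2026). The R2IVE of Fan and Wu (2020) joins the two strands. Their model allows $L>n$, although their theory assumes $\lim\log L/\log n<1$. To our knowledge, the existing guarantees for $L>n$ are only sufficient conditions.

In this paper we give a necessary and sufficient condition. Suppose that $\mathcal{IV}_1$, $\mathcal{IV}_2$ and $\mathcal{IV}_4$ have at most $k_1$, $k_2$ and $k_4$ members, and that the two errors have correlation at least $\rho_0$ in absolute value. Under the majority rule, the critical first-stage signal-to-noise ratio of the valid instruments is

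$$
P_n^*=\frac{(L^{2k_1/n}-1)\,L^{2k_2/n}}{1+\tau L^{-2k_4/n}},\qquad \tau=\frac{\rho_0^2}{1-\rho_0^2}. \tag{1.1}
$$

The first factor is the price of searching for $\mathcal{IV}_1$ among $\mathcal{IV}_3$. The second is the price of $\mathcal{IV}_2$. The denominator is a discount: because the errors are correlated, the outcome helps to locate the relevant instruments. The members of $\mathcal{IV}_4$ remove this discount and can do no further harm.

The closest mathematical results concern support recovery in sparse regression (Wainwright, 2009; Scarlett and Cevher, 2017). The first factor of (1.1), taken alone, is the all-or-nothing threshold of Reeves, Xu and Zadik (2021) in our regime. Jin, Kim and Rao (2011) and Jin and Rao (2013) view support recovery as multiple-access communication, and Motahari and Khandani (2011) characterize which interfering users can be decoded. Our lower bound uses the resolvability method (Han and Verdú, 1993; Steinberg, 1998) with the block prior of Joseph and Barron (2012). Our target, however, is a structural parameter. The coefficients are arbitrary and unknown, their supports need not be recoverable, and the least favorable invalid instruments have to be found.

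Section 2 gives the model and the estimator. Section 3 states the results and Section 4 tabulates the threshold. Section 5 concludes, and the Appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|f_j\|^2=Ef_j(Z_j)^2$, and $\|\cdot\|_{sg}$ for the sub-Gaussian norm. The projection on the columns of $\mathbf X$ is $\mathcal P_{\mathbf X}$. The constant $C$ may change from line to line.

## 2 Model

### 2.1 Model Setting

We observe $n$ independent copies of $(Y,D,Z_1,\dots,Z_L)$, where

$$
Y=\beta D+\sum_{j=1}^L\alpha_jZ_j+\varepsilon,\qquad D=\sum_{j=1}^Lf_j(Z_j)+\xi, \tag{2.1}
$$

and all terms are centered. Instrument $j$ is relevant if $f_j\ne0$ and valid if $\alpha_j=0$. Let $\rho=\operatorname{Corr}(\xi,\varepsilon)$, and call $p_j=\|f_j\|^2/\sigma_\xi^2$ the strength of instrument $j$. Fix $\rho_0\in[0,1)$. Both classes below require $|\rho|\ge\rho_0$, $|\mathcal{IV}_4|\le k_4$ and Assumption 1 of Section 3.

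**Definition 1** (majority class). The class $\mathcal F_{\rm maj}(P,\Delta)$ requires $|\mathcal{IV}_1|\le k_1$, $|\mathcal{IV}_2|\le k_2<k_1$, $|\alpha_j|\ge\Delta\|f_j\|$ on $\mathcal{IV}_2$, and

$$
\frac{k_1}{k_1-k_2}\sum_{i=k_2+1}^{k_1}p_{(i)}\ \ge\ P. \tag{2.2}
$$

Here $p_{(1)}\ge\dots\ge p_{(k_1)}$ are the strengths in $\mathcal{IV}_1$, padded with zeros. The value $\Delta=0$ is allowed.

For $k_1$ equally strong valid instruments, or for $k_2=0$, the left side of (2.2) is the total valid strength. In general it discounts the $k_2$ strongest valid instruments, since these alone could be mistaken for invalid ones.

**Definition 2** (curvature class). Fix $\kappa\in(0,1]$. The class $\mathcal F_{\rm cur}(P)$ requires $|\mathcal{IV}_1\cup\mathcal{IV}_2|\le k_1$, $\sum_jp_j\ge P$, and $\operatorname{Corr}^2(f_j(Z_j),Z_j)\le1-\kappa$ for each relevant $j$. All relevant instruments may be invalid.

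### 2.2 Identification and Estimation

Put $O=(D,Y)^T$. The two reduced forms are

$$
O=\sum_jg_j(Z_j)+e,\qquad g_j(z)=\big(f_j(z),\ \beta f_j(z)+\alpha_jz\big)^T,
$$

where $e=(\xi,\varepsilon+\beta\xi)^T$ has covariance $\Omega$. Let $M_j=Eg_jg_j^T$. For independent candidates, the covariance left unexplained by a set $S$ is

$$
\Sigma_S=\Omega+\sum_{j\notin S}M_j .
$$

Let $\phi_j=(\phi_{j1},\dots,\phi_{jm})^T$ be known centered orthonormal functions of $Z_j$, with $\phi_{j1}(z)=z$. Write $G_j=(\gamma_j,\pi_j)=E\phi_j(Z_j)O^T$. Then

$$
\pi_j=\beta\gamma_j+\alpha_j(1,0,\dots,0)^T. \tag{2.3}
$$

So $\beta$ can be recovered from more than $k_2$ valid relevant instruments, or from the nonlinear coordinates of any curved one. The difficulty is to find such instruments.

Split the sample into $J+3$ equal parts, with $J\ge2$ fixed, and discard any remainder. Let $n_0$ be the size of $J-1$ parts, and set

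$$
c=\frac{2\log L}{n_0},\qquad \zeta=m\sqrt{\frac{\log n}{n}},\qquad r=\Big(\frac{\zeta}{\sqrt c}\Big)^{1/4},\qquad K=\Big\lceil\frac{8\log C_0+1}{c}\Big\rceil,
$$

with $C_0$ from Assumption 1. On the subsample in use, $\widehat G_j=(\widehat\gamma_j,\widehat\pi_j)$ is the sample version of $G_j$, and $\mathbf O$ and $\boldsymbol\Phi_j$ are the data matrices of $O$ and $\phi_j(Z_j)$. The matrix $\mathcal M_S$ projects off the columns of all $\boldsymbol\Phi_j$ with $j\in S$.

**Algorithm 1.**

- **Step 1.** For $t=1,\dots,J$, use parts $\{1,\dots,J\}\setminus\{t\}$. Among sets $S\supseteq\{j:\|\widehat G_j\|^2\ge m\sqrt c\}$ with $|S|\le K$, let $\widehat S_t$ minimize
$$
\mathcal C(S)=\log\det\big(n_0^{-1}\mathbf O^T\mathcal M_S\mathbf O\big)+c|S|. \tag{2.4}
$$
- **Step 2.** Compute $\widehat G_j$ on part $J+1$. On part $t\le J$, form the residuals $\widehat e_i=O_i-\sum_{j\in\widehat S_t}\widehat G_j^T\phi_j(Z_{ij})$ and their second moment matrix $\widehat\Sigma_t$. Stack the vectors $\widehat\Sigma_t^{-1}\widehat e_i$ from all $J$ parts as the rows of $\mathbf W$. Let $\widehat S$ consist of $\bigcup_t\widehat S_t$ and the $n$ candidates with the largest $T_j=\|\mathcal P_{\mathbf W}\boldsymbol\Phi_j\|^2$.
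- **Step 3.** Recompute $\widehat G_j$ on part $J+2$. Let $\widehat{\mathcal A}_R=\{j\in\widehat S:\|\widehat\gamma_j\|^2\ge\zeta\sqrt c\}$. Let $\widetilde\beta$ be the median of $\widehat\gamma_j^T\widehat\pi_j/\|\widehat\gamma_j\|^2$ over $\widehat{\mathcal A}_R$, and let $\widehat{\mathcal A}_V=\{j\in\widehat{\mathcal A}_R:\|\widehat\pi_j-\widetilde\beta\widehat\gamma_j\|\le r\|\widehat\gamma_j\|\}$.
- **Step 4.** For the majority class take $\widehat w=\sum_{j\in\widehat{\mathcal A}_V}\widehat\gamma_j^T\phi_j$. For the curvature class take $\widehat w=\sum_{j\in\widehat{\mathcal A}_R}\sum_{l\ge2}\widehat\gamma_{jl}\phi_{jl}$. On part $J+3$, compute
$$
\widehat\beta=\frac{\sum_i\widehat w_iY_i}{\sum_i\widehat w_iD_i},\qquad \widehat s^{\,2}=\frac{\sum_i\widehat w_i^2(Y_i-\widehat\beta D_i)^2}{(\sum_i\widehat w_iD_i)^2}.
$$

If a step is undefined, the estimate is set to zero. Criterion (2.4) is an extended BIC (Chen and Chen, 2008) for both reduced forms at once. The median is the device of Han (2008). The algorithm does not use $k_1$, $k_2$, $k_4$ or $\rho$.

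## 3 Theoretical Properties

**Assumption 1.** For a constant $C_0>1$ and a sequence $\delta_n\to0$:

(C1) The $Z_j$ are independent, with unit variance and $\|Z_j\|_{sg}\le C_0$. The errors $(\xi,\varepsilon)$ are jointly normal and independent of the $Z_j$.

(C2) $|\beta|\le C_0$, $\operatorname{Var}D+\operatorname{Var}Y\le C_0$ and $\lambda_{\min}(\Omega)\ge1/C_0$.

(C3) $\|\phi_{jl}\|_{sg}\le C_0\sqrt m$, $\|f_j\|_{sg}\le C_0\|f_j\|$ and $\|f_j-\gamma_j^T\phi_j\|_{sg}\le\delta_n\|f_j\|$.

(C4) $m\le\log n$, $m^4\log n=o(\log L)$ and $\log L=o(\sqrt n)$. Also $1\le k_1=O(n/\log L)$ and, for the majority class, $\limsup k_2/k_1<1$.

Condition (C1) allows discrete and continuous instruments. Some knowledge of the design is needed: with an unknown design covariance, the construction of Cai and Guo (2017) prevents consistent estimation of even one reduced-form coefficient when $k_4\asymp n/\log L$. Condition (C3) covers a linear first stage with $m=1$. It also covers splines with slowly growing $m$, when the marginal densities are bounded above and below on a compact interval and the functions $f_j/\|f_j\|$ are uniformly Lipschitz. There is no restriction on $k_4$ and no lower bound on an individual nonzero strength.

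**Lemma 3.1.** *Uniformly over either class:*

*(a) for each $t$,*
$$
\max_{A\subseteq\{1,\dots,L\}}\Big\{\log\det\Sigma_{\widehat S_t}-\log\det\Sigma_{\widehat S_t\cup A}-c|A|\Big\}=o_p(1);
$$

*(b) simultaneously for all relevant $j\notin\widehat S$,*
$$
J^{-1}\sum_t\operatorname{tr}\big(\Sigma_{\widehat S_t}^{-1}M_j\big)\le(1+o_p(1))\,c .
$$

So no group of missed instruments explains much more than $c$ per member. The next lemma is a converse. Write $c_n=2\log L/n$. We call the design *homogeneous* if the law of $Z_j$, and the function $\phi_{j2}$ when it is needed, do not depend on $j$ or $n$.

**Lemma 3.2.** *Assume (C1), (C4) and a homogeneous design. Let $g_1,\dots,g_q$ be centered functions with values in $\mathbb R^d$, $d\in\{1,2\}$, where $q=O(1/c_n)$ and $\max_a\|g_a(Z_1)\|_{sg}=O(\sqrt{c_n})$. Suppose all but at most three of them come in pairs $(g,-g)$. Let $\Omega$ have eigenvalues bounded away from zero and infinity, and put $\Sigma_A=\Omega+\sum_{a\notin A}Eg_ag_a^T$. Suppose that, for a fixed $\eta>0$,*

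$$
\log\det\Sigma_\emptyset-\log\det\Sigma_A\le(1-\eta)c_n|A|\quad\text{for all }A\subseteq\{1,\dots,q\}. \tag{3.1}
$$

*Draw indices $j_1,\dots,j_q$ independently and uniformly from $q$ disjoint blocks of $\lfloor L/q\rfloor$ candidates. Given these, generate $n$ observations of $O=\sum_ag_a(Z_{j_a})+e$ with $e\sim N(0,\Omega)$. Then:*

*(a) the law of the data is within $o(1)$ in total variation of the law under which $O\sim N(0,\Sigma_\emptyset)$ is independent of all candidates;*

*(b) any data-dependent set of at most $n$ candidates misses all of $j_1,\dots,j_q$ with probability tending to one.*

Our main result follows by finding the strongest first stage compatible with (3.1).

**Theorem 3.1.** *Fix $\eta\in(0,1)$ and let $P_n^*$ be given by (1.1).*

*(i) Let $P_n\ge(1+\eta)P_n^*$ and let $J$ be a large enough constant. Then $\widetilde\beta$ is uniformly consistent over $\mathcal F_{\rm maj}(P_n,0)$. For each fixed $\Delta>0$, uniformly over $\mathcal F_{\rm maj}(P_n,\Delta)$,*

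$$
(\widehat\beta-\beta)/\widehat s\ \Rightarrow\ N(0,1),\qquad \widehat s=O_p\big((nP_n)^{-1/2}\big). \tag{3.2}
$$

*(ii) Let $P_n\le(1-\eta)P_n^*$. For every homogeneous design and all large enough $C_0$, there is $b>0$ such that, with $\mathcal F=\mathcal F_{\rm maj}(P_n,b)$,*

$$
\liminf_n\ \inf_{\check\beta}\ \sup_{\mathcal F}\ \Pr\big(|\check\beta-\beta|\ge b/2\big)\ \ge\ 1/2. \tag{3.3}
$$

*The infimum is over all estimators.*

The rate in (3.2) is the inverse square root of the concentration parameter, as for an oracle that knows the four sets. It is root-$n$ when $P_n$ is bounded away from zero. The threshold does not depend on the marginal law of the instruments.

**Theorem 3.2.** *Let $P_n^\circ$ be the positive solution of*

$$
(1+P)\Big(1+\tau L^{-2k_4/n}\,\frac{\kappa P}{1+\kappa P}\Big)=L^{2k_1/n}. \tag{3.4}
$$

*(i) If $P_n\ge(1+\eta)P_n^\circ$ and $J$ is large enough, then (3.2) holds uniformly over $\mathcal F_{\rm cur}(P_n)$.*

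*(ii) If $P_n\le(1-\eta)P_n^\circ$, the design is homogeneous, $m\ge2$ and $C_0$ is large enough, then (3.3) holds for $\mathcal F=\mathcal F_{\rm cur}(P_n)$ and some $b>0$.*

At $\kappa=1$, equation (3.4) gives (1.1) with $k_2=0$. A first stage with no linear component is therefore worth exactly as much as a guarantee that all relevant instruments are valid.

**Theorem 3.3.** *Let $P_n\le(1-\eta)(L^{2k_1/n}-1)L^{2k_2/n}$, let the design be homogeneous, and let $C_0$ be large enough. Consider any rule that selects at most $n$ candidates using only the treatment and the instruments. Along some sequence in $\mathcal F_{\rm maj}(P_n,0)$, it selects no relevant instrument with probability tending to one. The same holds for $\mathcal F_{\rm cur}(P_n)$, with $k_2=0$ in the bound and $m\ge2$.*

Post-Lasso IV and R2IVE select relevant instruments from the first stage alone. Every such rule needs more strength than is necessary, by a factor of at least $1+\tau L^{-2k_4/n}$ in the majority class. For fixed $k_1$ and $k_4=o(n/\log L)$, it needs a concentration parameter of $2\log L$ per instrument, whereas any fixed multiple greater than one of $2(1-\rho_0^2)\log L$ suffices.

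## 4 Numerical Illustration

Table 1 evaluates (1.1) at $\rho_0=0.8$, the error correlation in the simulations of Fan and Wu (2020). The entries are values of the formula and involve no simulation. We write $c_l=2k_l\log L/n$.

**Table 1.** Critical concentration parameter per valid instrument, in units of $2\log L$.

| $(c_1,c_2)$ | $c_4=0$ | $c_4=1$ | $c_4=2$ | $c_4=\infty$ |
|---|---|---|---|---|
| $\to(0,0)$ | 0.36 | 0.60 | 0.81 | 1.00 |
| $(1,0)$ | 0.62 | 1.04 | 1.39 | 1.72 |
| $(1,0.5)$ | 1.02 | 1.71 | 2.28 | 2.83 |
| $(2,1)$ | 3.13 | 5.25 | 7.00 | 8.68 |

The first row includes a fixed number of relevant instruments. The last column is also the bound of Theorem 3.3. Selecting from the first stage alone thus costs as much as an unlimited number of irrelevant invalid instruments.

## 5 Conclusion

We have determined what each class of candidate instruments costs, under both the majority rule and identification by curvature. The results are information-theoretic: Step 1 is an exhaustive search, and we do not claim that a polynomial-time method reaches the thresholds. The exact constants for polynomial $L$, correlated instruments or non-normal errors are not covered.

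## 6 Appendix

We argue along an arbitrary sequence of parameters, which gives uniformity. "W.h.p." means with probability tending to one. We use Bernstein's inequality and the bound $\|\sum X_j\|_{sg}^2\le C\sum\|X_j\|_{sg}^2$ for independent centered variables (Vershynin, 2018, Chapter 2).

### 6.1 Proof of Lemma 3.1

Let $\mu_j=\operatorname{tr}M_j$, so that $\sum_j\mu_j\le C_0$. Assumption 1 gives

$$
\|g_j\|_{sg}^2\le C\mu_j,\qquad \|g_j-G_j^T\phi_j\|_{sg}^2\le C\delta_n^2\mu_j,\qquad G_j^TG_j=M_j+o(\mu_j),
$$

and $\|v^T\phi_j\|_{sg}\le C_0m\|v\|$ for all $v$. Every $\Sigma_S$ has eigenvalues in $[1/C_0,C_0]$. Any two of their log-determinants therefore differ by at most $D_0=4\log C_0$.

**Part (a).** Fix $t$ and write $\|\cdot\|_n=n_0^{-1/2}\|\cdot\|$.

*The forced set.* Put $\vartheta=m\sqrt c$, which tends to zero, and let $S_0$ be the set forced into Step 1. Bernstein's inequality gives $\max_j\|\widehat G_j-G_j\|\le C\vartheta=o(\sqrt\vartheta)$ w.h.p. Hence

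$$
\{j:\mu_j\ge2\vartheta\}\subseteq S_0\subseteq\{j:\mu_j\ge\vartheta/2\},\qquad c|S_0|=o(1).
$$

Let $\mathcal S$ be the nonrandom family of sets $S\supseteq\{j:\mu_j\ge2\vartheta\}$ with $|S|\le K$. Let $\mathcal B=\{j:\mu_j\ge n^{-2}\}$. For $S\in\mathcal S$ write $B=S\cap\mathcal B$ and $N=S\setminus\mathcal B$. The number of possible sets $B$ is at most $(C_0n^2+1)^K=e^{o(n)}$.

*Residuals are nearly normal.* Let $\mathbf R_S$ have rows $O_i-\sum_{j\in S}g_j(Z_{ij})$, and let $W_2$ be the quadratic Wasserstein distance. We claim that, uniformly over $\mathcal S$,

$$
W_2\big(\text{empirical law of the rows of }\mathbf R_S,\ N(0,\Sigma_B)\big)=o_p(1),\qquad \|\mathcal M_S(\mathbf O-\mathbf R_S)\|_n=o_p(1). \tag{6.1}
$$

First take $S=B$. A row of $\mathbf R_B$ is a normal vector plus independent terms with $\mu_j<2\vartheta$. By Lyapunov's theorem its law approaches $N(0,\Sigma_B)$, uniformly in $B$.

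Convergence in $W_2$ means weak convergence together with convergence of the second moment, and the $\Sigma_B$ lie in a compact set. For any fixed accuracy it therefore suffices to control the sample means of $\|x\|^2$ and of finitely many bounded Lipschitz functions. The rows are uniformly sub-Gaussian, so a fixed deviation has probability at most $Ce^{-n/C}$. This survives the union bound over $B$. The same union bound gives $\|\sum_{j\in B}(g_j-G_j^T\phi_j)\|_n\le C\delta_n$.

For general $S$, note that $\|g_j\|_n\le C\sqrt{\mu_j}$ for all $j$ w.h.p., because $\log L=o(n)$. Thus $\|\mathbf R_S-\mathbf R_B\|_n\le CK/n\to0$, and (6.1) follows.

*Coupling.* Let $\mathbf X$ be an $n_0\times2$ standard normal matrix independent of the data. Let $\widetilde{\mathbf R}_S$ be the rearrangement of the rows of $\mathbf X\Sigma_B^{1/2}$ closest to $\mathbf R_S$, which is almost surely unique. By (6.1),

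$$
\max_{S\in\mathcal S}\|\widetilde{\mathbf R}_S-\mathbf R_S\|_n=o_p(1).
$$

The rows of $\mathbf R_S$ are exchangeable and independent of $(\mathbf X,\mathbf Z_S)$. The optimal permutation is therefore uniform and independent of $(\mathbf X,\mathbf Z_S)$. It follows that $\widetilde{\mathbf R}_S$ has independent $N(0,\Sigma_B)$ rows and is independent of $\mathbf Z_S$.

*Overfitting.* Let $\ell\le mK=o(n)$ be the rank of $\mathbf I-\mathcal M_S$, and put

$$
\Lambda_S=\det(\widetilde{\mathbf R}_S^T\mathcal M_S\widetilde{\mathbf R}_S)\big/\det(\widetilde{\mathbf R}_S^T\widetilde{\mathbf R}_S).
$$

This is Wilks' statistic with two responses. It equals one if $\ell=0$. Otherwise, given $\mathbf Z_S$, $\sqrt{\Lambda_S}\sim\mathrm{Beta}(n_0-\ell-1,\ell)$ (Anderson, 2003, Section 8.4), so

$$
\Pr\big(\sqrt{\Lambda_S}\le y\mid\mathbf Z_S\big)\le\binom{n_0-2}{\ell-1}y^{n_0-\ell-1}.
$$

Since $c|N|=O(1)$, for fixed $\omega>0$ we obtain

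$$
\Pr(\log\Lambda_S\le-c|N|-\omega)\le L^{-|N|}e^{-\omega n_0/2+o(n)}.
$$

The sum of these bounds over all $B$ and $N$ tends to zero.

Off these events, the matrices $n_0^{-1}\widetilde{\mathbf R}_S^T\mathcal M_S\widetilde{\mathbf R}_S$ are w.h.p. bounded, with determinants bounded away from zero. They differ from $n_0^{-1}\mathbf O^T\mathcal M_S\mathbf O$ by $o_p(1)$. Put $F(B)=\log\det\Sigma_B+c|B|$. Using also $\Lambda_B\le1$, we get, uniformly over $\mathcal S$,

$$
\mathcal C(S)\ge F(B)-o_p(1),\qquad \mathcal C(B)\le F(B)+o_p(1).
$$

*Optimality.* Let $B=\widehat S_t\cap\mathcal B$. The last display gives $F(B)\le F(B')+o_p(1)$ for all feasible $B'\subseteq\mathcal B$. Taking $B'=S_0$ shows that $c|B|\le D_0+o_p(1)$.

If $c|A|>D_0$, the inequality in (a) is trivial. Otherwise $B'=B\cup(A\cap\mathcal B)$ is feasible, and $F(B)\le F(B')+o_p(1)$ is the required inequality. Here we use that the indices outside $\mathcal B$ change the covariances by $O(K/n^2)$.

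**Part (b).** The estimates on part $J+1$ are independent of $\widehat S_t$, so their errors on $\widehat S_t$ are at most $C\zeta$ w.h.p. Condition on all parts other than $t$. The fitted function then differs from $\sum_{j\in\widehat S_t}g_j$ by a variable whose squared sub-Gaussian norm is $O(Km^2\zeta^2+\delta_n^2)=o(1)$. Hence $\widehat\Sigma_t=\Sigma_{\widehat S_t}+o_p(1)$, and the residuals are uniformly sub-Gaussian.

Let $n'\ge n_0$ be the number of rows of $\mathbf W$, and put $\widehat H=\mathbf W^T\mathbf W/n'=J^{-1}\sum_t\widehat\Sigma_t^{-1}$. For $j\notin\widehat S_t$, the conditional mean of $\phi_j\widehat e^{\,T}$ is $G_j$. Apply Bernstein's inequality on each part, with a union bound over the relevant instruments. W.h.p., every relevant $j\notin\bigcup_t\widehat S_t$ satisfies

$$
\sqrt{T_j/n'}\ \ge\ \|G_j\widehat H^{1/2}\|-C\zeta,\qquad \zeta=o(\sqrt c). \tag{6.2}
$$

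It remains to show that, for each fixed $\omega>0$, w.h.p. fewer than $n$ candidates have $T_j\ge2(1+\omega)\log L$. All of these then belong to $\widehat S$, and (6.2) gives (b).

Write $T_j=\|\boldsymbol\Phi_j^T\mathbf U\|^2$, where $\mathbf U=\mathbf W(\mathbf W^T\mathbf W)^{-1/2}$. W.h.p. $\mathbf U$ lies in the set $\mathcal U$ of $n'\times2$ matrices with orthonormal columns and row norms at most $C\sqrt{\log n/n}$.

Fix a nonrandom $\mathbf U\in\mathcal U$ and an $m\times2$ matrix $\Theta$ of unit norm. Then $\langle\Theta,\boldsymbol\Phi_j^T\mathbf U\rangle$ is a sum of independent centered terms with total variance one. For $|s|=O(\sqrt{\log L})$, its log moment generating function is at most

$$
s^2/2+C|s|^3m^3\sqrt{\log n/n}=(1+o(1))s^2/2.
$$

Chernoff's bound and a net of $C^{2m}=L^{o(1)}$ matrices $\Theta$ give

$$
\Pr\big(\|\boldsymbol\Phi_j^T\mathbf U\|^2\ge(2+\omega)\log L\big)\le L^{-1-\omega/4}.
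$$

The candidates are independent, so this event occurs for $n$ of them with probability at most $L^{-\omega n/4}$. The set $\mathcal U$ has an $n^{-1}$-net of size $(Cn)^{2n}=L^{o(n)}$, and $\max_j\|\boldsymbol\Phi_j\|\le Cm\sqrt n$ w.h.p. A union bound gives the claim simultaneously for all $\mathbf U\in\mathcal U$, including the data-dependent one. ∎

### 6.2 Proof of Lemma 3.2

After a linear transformation we may take $\Omega=I$. Fix the indices and put $U_A=\sum_{a\in A}g_a(Z_{j_a})$. Then $\|U_A\|_{sg}^2\le Cc_n|A|\le C$.

Let $p$ and $p'$ be the densities of $X+e$ and $X'+e$, where $(X,X')$ is independent of $e$. Joint convexity of $(x,y)\mapsto x^{1+\theta}y^{-\theta}$ gives

$$
\int p^{1+\theta}p'^{-\theta}\le E\exp\big(\theta\|X-X'\|^2\big),\qquad 0<\theta\le1. \tag{6.3}
$$

Below, $\theta_0$ is a sufficiently small constant.

*Normal approximation.* Let $X$ be centered with $\|X\|_{sg}^2\le Cc_n$, and let $X'$ be centered normal with the same covariance. With $\varphi$ the standard normal density, we have $p'\ge\varphi/C$. The Hellinger distance therefore satisfies

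$$
H^2(p,p')\le C\int\frac{(p-p')^2}{\varphi}=C\sum_{l\ge3}\frac{\|EX^{\otimes l}-EX'^{\otimes l}\|^2}{l!}.
$$

The $l$th term is at most $(Cc_n)^l$. So $H\le Cc_n^{3/2}$, and $H\le Cc_n^2$ if $X$ is symmetric.

Besides $e$, the vector $O-U_A$ consists of $O(1/c_n)$ symmetric pair sums and at most $|A|+3$ single terms. Replace these by normal vectors one at a time. Convolution does not increase $H$, so

$$
H^2\big(O-U_A,\ N(0,\Sigma_A)\big)\le C\big(c_n+|A|c_n^{3/2}\big)^2\le Cc_n^2(1+|A|). \tag{6.4}
$$

We convert this to Kullback–Leibler divergence. For $R\ge e$, the function $x\log x-x+1$ is at most $C(\sqrt x-1)^2\log R$ when $x\le R$, and at most $Cx^{1+\theta_0}R^{-\theta_0/2}$ when $x>R$. Take $R=c_n^{-6/\theta_0}$ and use (6.3). For nonempty $A$, the divergence of $O-U_A$ from $N(0,\Sigma_A)$ is then at most $Cc_n^2|A|\log(1/c_n)=o(c_n|A|)$.

*Information densities.* Let $\iota_A=\log\{p(O\mid U_A)/p(O)\}$. Its mean is the entropy of $O$ minus the entropy of $O-U_A$. The normal law maximizes entropy for a given covariance. With $\omega=\eta/3$, condition (3.1) therefore gives, for large $n$,

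$$
E\iota_A\le\tfrac12\log\frac{\det\Sigma_\emptyset}{\det\Sigma_A}+o(c_n|A|)\le(1-2\omega)\frac{|A|\log L}{n}.
$$

Apply (6.3) conditionally on $U_A$, with $X'$ obtained by replacing $U_A$ with an independent copy. This yields $Ee^{\theta_0\iota_A}\le1+Cc_n|A|$. Also $Ee^{-\theta_0\iota_A}\le(Ee^{-\iota_A})^{\theta_0}=1$. For $0\le\theta\le\theta_0$,

$$
e^{\theta x}-1-\theta x\le(\theta/\theta_0)^2(e^{\theta_0x}+e^{-\theta_0x}-2).
$$

Hence $\log Ee^{\theta\iota_A}\le\theta E\iota_A+C\theta^2c_n|A|$.

Let $\iota_A^n$ be the sum of $\iota_A$ over the sample. Let $\mathcal E$ be the event that $\iota_A^n\le(1-\omega)|A|\log L$ for all $A$. Chernoff's bound with a small fixed $\theta$ gives, for some $\delta>0$,

$$
\Pr(\mathcal E^c)\le\sum_{A\ne\emptyset}L^{-2\delta|A|}\le L^{-\delta}.
$$

The last step uses $q=L^{o(1)}$.

*Second moment.* Let $\mathbb Q$ be the law under which $\mathbf O$ and $\mathbf Z$ keep their marginals but are independent. Let $\mathcal L_{\mathbf j}$ be the likelihood ratio with respect to $\mathbb Q$ given the indices $\mathbf j$, and let $\bar{\mathcal L}$ be its prior average.

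Suppose the data are generated with $\mathbf j$, and that $\mathbf j'$ agrees with $\mathbf j$ exactly on the blocks in $A$. Integrating out the other columns of $\mathbf j'$ gives $E[\mathcal L_{\mathbf j'}\mid\mathbf O,\mathbf Z_{\mathbf j}]=e^{\iota_A^n}$. Write $\bar{\mathcal L}=\mathcal L^0+\mathcal L^+$, where the two terms collect $A=\emptyset$ and $A\ne\emptyset$. Then

$$
E\mathcal L^0\le1,\qquad E[\mathcal L^+1_{\mathcal E}]\le\Big(1+\frac{L^{1-\omega}}{\lfloor L/q\rfloor}\Big)^q-1\le L^{-\omega/2}. \tag{6.5}
$$

Let $\widetilde{\mathcal L}\le\bar{\mathcal L}$ be the prior average of $\mathcal L_{\mathbf j}1_{\mathcal E(\mathbf j)}$. Then $E_{\mathbb Q}\widetilde{\mathcal L}=\Pr(\mathcal E)\to1$, and

$$
E_{\mathbb Q}\widetilde{\mathcal L}^2\le E[\bar{\mathcal L}1_{\mathcal E}]\le1+o(1).
$$

So $\bar{\mathcal L}\to1$ in $L^1(\mathbb Q)$. Finally, use (6.4) with $A=\emptyset$. Since $nc_n^2\to0$, the marginal law of $\mathbf O$ is within $o(1)$ in total variation of the normal one. This proves (a).

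For (b), draw $\mathbf j'$ from the posterior. It shares an index with $\mathbf j$ with probability $E[\mathcal L^+/\bar{\mathcal L}]$. Since $\Pr(\bar{\mathcal L}<x)\le x$, (6.5) bounds this by $L^{-\delta}+2L^{-\omega/4}$. If $\nu_j$ are the posterior inclusion probabilities, it follows that

$$
E\sum_j\nu_j^2\le q\,(L^{-\delta}+2L^{-\omega/4})=o(1/n).
$$

By Cauchy–Schwarz, any $n$ selected candidates contain $o(1)$ true indices in expectation. ∎

### 6.3 Proof of Theorems 3.1(i) and 3.2(i)

Let $\bar P$ be the relevant threshold with $n_0$ in place of $n$. Then $\bar P\asymp ck_1$. Because $ck_1$ is bounded, for large $J$ the value $\bar P$ is at most $1+\eta/2$ times the original threshold, uniformly in $k_4$. Hence $P_n-\bar P\ge P_n/C$.

*Two determinant inequalities.* Use the coordinates $(D/\sigma_\xi,\ (Y-\beta D)/\sigma_\varepsilon)$. This does not change the quantities in Lemma 3.1. The error covariance now has unit diagonal and off-diagonal entry $\rho$. A member of $\mathcal{IV}_1$ contributes $\operatorname{diag}(p_j,0)$, and a member of $\mathcal{IV}_4$ contributes only to the lower diagonal entry. Put $\tau_\rho=\rho^2/(1-\rho^2)\ge\tau$.

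Start from the error covariance and add a subset of $\mathcal{IV}_4$. Call the result $\Sigma^{(4)}$, its lower diagonal entry $y$, and the increase in log-determinant $u_4$. Then

$$
\rho^2/(y-\rho^2)=\tau_\rho e^{-u_4}.
$$

Next add a subset of $\mathcal{IV}_2$, and then a subset of $\mathcal{IV}_1$ with total strength $p$. Call the increases $u_2$ and $u_1$.

The ratio $x=\det\Sigma/\Sigma_{22}$ equals $1/(1+\tau_\rho e^{-u_4})$ at $\Sigma^{(4)}$. The second addition multiplies it by at most $e^{u_2}$, because $\Sigma_{22}$ cannot decrease. The third addition gives $e^{u_1}=1+p/x$, with $x$ evaluated just before it. Therefore

$$
p\ \le\ \frac{1-e^{-u_1}}{e^{-(u_1+u_2)}+\tau_\rho e^{-(u_1+u_2+u_4)}}. \tag{6.6}
$$

The right side increases in each of the three partial sums.

In the curvature class, a set of relevant instruments with total strength $p$ contributes a matrix $M$ with $M_{11}=p$. By Cauchy–Schwarz, $M_{12}^2\le(1-\kappa)pM_{22}$. Thus

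$$
\det(\Sigma^{(4)}+M)\ge(1+p)y-\rho^2+(1+\kappa p)M_{22}-2|\rho|\sqrt{(1-\kappa)pM_{22}}.
$$

The minimum is at $M_{22}=\rho^2(1-\kappa)p/(1+\kappa p)^2$. The increase $u$ in log-determinant therefore satisfies

$$
(1+p)\Big(e^{-u}+\tau_\rho e^{-(u+u_4)}\frac{\kappa p}{1+\kappa p}\Big)\le1. \tag{6.7}
$$

Applying (6.7) to $sM$ and letting $s\downarrow0$ gives

$$
\operatorname{tr}\big((\Sigma^{(4)})^{-1}M\big)\ge p\,(1+\kappa\tau_\rho e^{-u_4}). \tag{6.8}
$$

For valid instruments $M_{12}=0$, so (6.8) holds with $\kappa=1$.

*Classification.* Part $J+2$ is independent of $\widehat S$, and $|\widehat S|\le2n$ for large $n$. So w.h.p.

$$
\max_{j\in\widehat S}\|\widehat G_j-G_j\|\le C\zeta=Cr^2(\zeta\sqrt c)^{1/2},\qquad r\to0. \tag{6.9}
$$

Consequently $\widehat{\mathcal A}_R$ contains only relevant instruments. The members of $\widehat S\setminus\widehat{\mathcal A}_R$ have total strength $O(k_1\zeta\sqrt c)=o(\bar P)$.

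*The missed strength.* Consider the majority class. We claim that there is a set $V\subseteq\mathcal{IV}_1\cap\widehat{\mathcal A}_R$ with

$$
\sum_{j\in\mathcal{IV}_1\setminus V}p_j\le(1-|V|/k_1)\bar P+o_p(\bar P). \tag{6.10}
$$

By passing to subsequences, it is enough to treat two cases.

Suppose first that $ck_1$ is bounded away from zero. Take $V=\mathcal{IV}_1\cap\widehat S_1\cap\widehat{\mathcal A}_R$. Apply (6.6) to the sets $\mathcal{IV}_l\setminus\widehat S_1$, and put $h=k_1-|V|$. By Lemma 3.1(a), the three partial sums are at most $ch$, $c(h+k_2)$ and $c(h+k_2+k_4)$, up to $o_p(1)$. Hence

$$
p\le\frac{(e^{ch}-1)e^{ck_2}}{1+\tau e^{-ck_4}}+o_p(1)\le\frac h{k_1}\bar P+o_p(1),
$$

where the last step uses convexity. This gives (6.10).

Suppose next that $ck_1\to0$. Take $V=\mathcal{IV}_1\cap\widehat{\mathcal A}_R$. For each $t$, Lemma 3.1(a) shows that the relevant instruments contribute $o_p(1)$ to $\Sigma_{\widehat S_t}$, and that $u_4\le ck_4+o_p(1)$. By Lemma 3.1(b) and (6.8), each $j\in\mathcal{IV}_1\setminus\widehat S$ has

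$$
p_j\le\frac{(1+o_p(1))\,c}{1+\tau e^{-ck_4}}=(1+o_p(1))\frac{\bar P}{k_1}.
$$

This gives (6.10) again.

For the curvature class, treat the same two cases with (6.7) and (6.8), applied to all missed relevant instruments. In the first case, $u\le ck_1+o_p(1)$ and $u+u_4\le c(k_1+k_4)+o_p(1)$, and the left side of (3.4) has derivative at least one. In the second, $\bar P=(1+o(1))ck_1/(1+\kappa\tau e^{-ck_4})$. In both cases,

$$
\sum_{j\notin\widehat{\mathcal A}_R}p_j\le\bar P+o_p(\bar P). \tag{6.11}
$$

*The median.* If $|V|\le k_2$, then (2.2) shows that the left side of (6.10) is at least $(1-|V|/k_1)P_n$. Since $\limsup k_2/k_1<1$, this contradicts (6.10) w.h.p. Valid instruments therefore form a strict majority of $\widehat{\mathcal A}_R$. By (2.3) and (6.9), each of their ratios is within $Cr^2$ of $\beta$. So $|\widetilde\beta-\beta|\le Cr^2\to0$.

If $\Delta>0$, the same two displays give $\widehat{\mathcal A}_V=\widehat{\mathcal A}_R\cap\mathcal{IV}_1$ w.h.p. The total valid strength is at least $P_n$. By (6.10), the set $\widehat{\mathcal A}_V$ has strength at least $P_n/C$.

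*Normality.* Define $w$ like $\widehat w$, with $\gamma_j$ in place of $\widehat\gamma_j$, and condition on the first $J+2$ parts. In both classes, w.h.p.,

$$
EwD=Ew^2\ge P_n/C,\qquad \|w\|_{sg}^2\le CEw^2,\qquad \|\widehat w-w\|_{sg}^2\le Ck_1m^2\zeta^2=o(P_n).
$$

For the curvature class, the first inequality uses (6.11) and $\sum_{l\ge2}\gamma_{jl}^2\ge(\kappa-o(1))\|f_j\|^2$. Since $E(\widehat w-w)D=E(\widehat w-w)w$, we have $E\widehat wD=(1+o(1))Ew^2$.

Moreover, $E\widehat w(Y-\beta D)=0$ exactly. In the majority class, $\widehat w$ uses only valid instruments. In the curvature class, it is orthogonal to every $Z_j$.

The variable $\widehat w(Y-\beta D)/(Ew^2)^{1/2}$ has bounded moments of every fixed order, and variance at least $\sigma_\varepsilon^2/2$. Also $nEw^2\ge k_1\log L/C\to\infty$, so the sample mean of $\widehat wD$ is $(1+o_p(1))Ew^2$. Lyapunov's theorem and the law of large numbers on the last part now give (3.2). ∎

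### 6.4 Proof of Theorems 3.1(ii), 3.2(ii) and 3.3

*Majority class.* Choose $\rho>\rho_0$ close to $\rho_0$, a small $\omega>0$ and a large constant $C_1$. Put $k_4'=\min(k_4,\lceil C_1/c_n\rceil)$ and

$$
(u_1,u_2,u_4)=(1-2\omega)\,c_n\,(k_1,k_2,k_4').
$$

With $x=1/(1+\tau_\rho e^{-u_4})$, define

$$
Q=(1-\rho^2)(e^{u_4}-1),\qquad p^{(2)}=x(e^{u_2}-1),\qquad p^{(1)}=xe^{u_2}(e^{u_1}-1).
$$

The constants can be fixed so that $p^{(1)}\ge(1-\eta)P_n^*$ for all large $n$.

Let $\Omega_0$ have unit diagonal and off-diagonal entry $\rho$. Add to it, in this order,

$$
M^{(4)}=\operatorname{diag}(0,Q),\qquad M^{(2)}=\operatorname{diag}(p^{(2)},0),\qquad M^{(1)}=\operatorname{diag}(p^{(1)},0).
$$

The log-determinant increases by exactly $u_4$, $u_2$ and $u_1$. Call the total $\Sigma$. We claim that, for all $\theta\in[0,1]^3$,

$$
\log\det\Sigma-\log\det\Big(\Sigma-\sum_l\theta_lM^{(l)}\Big)\le\sum_l\theta_lu_l. \tag{6.12}
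$$

At a vertex of the cube, restore the removed matrices in the order 4, 2, 1. Each is added to a matrix at least as large as in the original chain. It therefore raises the log-determinant by at most $u_l$. The left side of (6.12) is convex in $\theta$, so the inequality extends to the whole cube.

Fix a small $b>0$. For $\beta\in\{0,b\}$, use $k_1$, $k_2$ and $k_4'$ functions of the respective forms

$$
\pm\sqrt{p^{(1)}/k_1}\,\binom1\beta z,\qquad \pm\sqrt{p^{(2)}/k_2}\,\binom1{2b}z,\qquad \pm\sqrt{Q/k_4'}\,\binom01z.
$$

Signs alternate within each group, and empty groups are omitted. Each function has sub-Gaussian norm $O(\sqrt{c_n})$. For $\beta=0$ use the error covariance $\Omega_0$. For $\beta=b$, choose $\Omega_b=\Omega_0+O(b)$ so that the total covariance of $O$ is unchanged. Its first diagonal entry is still one.

At $b=0$, inequality (6.12) is (3.1) with margin $2\omega$. Write $M_A=\Sigma_\emptyset-\Sigma_A$. The left side of (3.1) equals

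$$
\int_0^1\operatorname{tr}\big((\Sigma_\emptyset-sM_A)^{-1}M_A\big)\,ds,
$$

so the perturbation changes it by $O(b)c_n|A|$. For small fixed $b$, condition (3.1) holds with margin $\omega$ for both values of $\beta$, and the structural error correlation still exceeds $\rho_0$.

Every placement of these functions lies in $\mathcal F_{\rm maj}(P_n,b)$ when $C_0$ is large. By Lemma 3.2(a), the two mixtures are within $o(1)$ of the same law. They have treatment effects $0$ and $b$, and (3.3) follows.

*Curvature class.* Keep the group in $\mathcal{IV}_4$. Let $p$ give equality in (6.7) with $u=(1-2\omega)c_nk_1$. Suitable constants again give $p\ge(1-\eta)P_n^\circ$. Put

$$
f(z)=\sqrt{1-\kappa}\,z+\sqrt\kappa\,\phi_{j2}(z),\qquad a=\frac{\rho\sqrt{1-\kappa}}{1+\kappa p}.
$$

Use the $k_1$ functions $\pm\sqrt{p/k_1}\,(f(z),\ \beta f(z)+az)^T$. At $\beta=0$ they attain the minimum that led to (6.7), so together they raise the log-determinant by exactly $u$. The argument from (6.12) onward applies without change.

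*First-stage selection.* Use the same constructions with $\beta=0$ and no group in $\mathcal{IV}_4$. For the majority class, replace $x$ by one. For the curvature class, take $p=e^u-1$. For small $\omega$, the strength is at least $P_n$.

Now apply Lemma 3.2 with $d=1$, $O=D$ and $\Omega=1$. The scalar version of (6.12) verifies (3.1). By part (b), the rule misses every relevant instrument with probability tending to one, on average over the placements. It therefore does so along some sequence of placements. ∎
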